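\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\EBC}{\mathrm{EBC}}
\newcommand{\EPC}{\mathrm{EPC}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Reconciling Bayes and empirical Bayes intervals to every order, with guaranteed coverage, in small area estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval for a random effect in the two-level normal model can be judged by its posterior probability or by its empirical Bayes (EB) coverage. Sen, Hirose and Lahiri (2025) found a prior on the variance component under which the two agree on average up to $o(m^{-1})$, where $m$ is the number of areas. Their result is for a fixed positive variance and leverages of order $m^{-1}$. Let $p$ be the number of covariates and $n=m-p$. We show that, once $n$ exceeds a threshold depending only on the level and the spread of the sampling variances, there is a prior whose equal-tailed credible interval has EB coverage at least nominal at every value of the hyperparameters, zero variance included. Outside a shrinking neighborhood of zero, the excess coverage is smaller than every power of $1/n$. The guarantee adds nothing to the expected length at order $1/n$, and neither $p$ nor the leverages need be small. We also meet the matching criterion of Sen, Hirose and Lahiri to any prescribed order, and show that the error of their own prior is $O(m^{-2})$.
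\end{abstract}

\noindent\textbf{Keywords:} Credible interval, Fay--Herriot model, Higher-order asymptotics, Matching prior, Small area estimation.

\section{Introduction}

Multi-level models allow many noisy estimates to be improved together. In small area estimation (SAE) they link survey estimates for domains with small samples to auxiliary data. The basic area-level model is that of \citet{FH}. For $i=1,\dots,m$,
\begin{align}
\text{Level 1:}\quad & y_i\mid\theta_i\stackrel{\text{ind}}{\sim}N(\theta_i,D_i),\label{L1}\\
\text{Level 2:}\quad & \theta_i\mid\beta,A\stackrel{\text{ind}}{\sim}N(x_i'\beta,A).\label{L2}
\end{align}
The sampling variances $D_i$ and the covariates $x_i\in\mathbb R^p$ are known, and the hyperparameters $\beta\in\mathbb R^p$ and $A\ge0$ are not. Put $X=(x_1,\dots,x_m)'$, $V=\mathrm{diag}(A+D_1,\dots,A+D_m)$, $B_i=D_i/(A+D_i)$ and $r_i=x_i'(X'V^{-1}X)^{-1}x_i$. For known $A$, the best linear unbiased predictor of $\theta_i$ and its mean squared error are
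\[
\hat\theta_i(A)=(1-B_i)y_i+B_ix_i'(X'V^{-1}X)^{-1}X'V^{-1}y,\qquad
\delta_i^2(A)=g_{1i}+g_{2i},
\]
where $g_{1i}=AB_i$ and $g_{2i}=B_i^2r_i$.

The empirical Bayes (EB) approach substitutes an estimate of $A$ in these formulas. The hierarchical Bayes (HB) approach adds
\begin{equation}\label{L3}
\text{Level 3:}\quad p(\beta,A)\propto\pi(A)
\end{equation}
and integrates. Each approach has its own measure of the reliability of an interval $I$ for $\theta_i$. The first uses the EB coverage $\EBC(I)=P(\theta_i\in I\mid\beta,A)$, computed under \eqref{L1}--\eqref{L2}. The second uses the posterior coverage $P^\pi(\theta_i\in I\mid y)$. This article asks how closely a choice of $\pi$ can bring the two together, and whether the remaining discrepancy can be kept on the safe side for all $(\beta,A)$.

\section{Existing literature}

\subsection{Intervals for small area means}

\citet{Morris} required of an EB confidence interval of level $1-\alpha$ that
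\begin{equation}\label{morris}
\EBC(I)\ge1-\alpha\quad\text{for all }\beta\in\mathbb R^p\text{ and all }A\ge0.
\end{equation}
With $z=\Phi^{-1}(1-\alpha/2)$, the direct interval $y_i\pm z\sqrt{D_i}$ satisfies \eqref{morris}, but it borrows no strength. For intervals based on the flat prior on $A$, the requirement has been examined numerically; see \citet{MT}.

Most of the theory replaces \eqref{morris} by an approximation at a fixed $A>0$. The interval of \citet{Cox} has coverage error $O(m^{-1})$. This was reduced analytically by \citet{DGSL} and \citet{Diao}. It was reduced by bootstrap methods, which can be iterated for further accuracy, by \citet{HM} and \citet{CLL}.

Another route is to maximize $h(A)L_{\rm RE}(A)$, where $L_{\rm RE}$ is the residual likelihood and $h$ is an adjustment factor. If $\tilde A$ denotes the smallest maximizer, the resulting interval is
\begin{equation}\label{Ih}
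I^h:\quad\hat\theta_i(\tilde A)\pm z\,\delta_i(\tilde A).
\end{equation}
The interval $I^{\rm N}$ of \citet{Hirose} is \eqref{Ih} with $h_{\rm N}=A^{(1+z^2)/4}(A+D_i)^{(7-z^2)/4}$. The earlier interval $I^{\rm YL}$ of \citet{YL} has $\sqrt{g_{1i}}$ in place of $\delta_i$ and uses $h_{\rm YL}=h_{\rm N}\exp\{\frac12\int r_i\,\tr[V^{-2}]\,dA\}$. Both were shown to have coverage error $O(m^{-3/2})$.

\subsection{Matching priors}

For equal $D_i=D$ and a common mean, \citet{DGM} showed that the posterior quantiles of $\theta_i$ under the prior $A/(A+D)$ have EB coverage error $o(m^{-1})$. The analogous theory for predicting a future observation is in \citet{DMGS} and \citet{Sweeting}. For unequal $D_i$, \citet{DRS} matched the posterior variance to the mean squared error and obtained $\pi_{\rm DRS}\propto(A+D_i)^2\,\tr[V^{-2}]$; see also \citet{HL}.

Finite-sample existence theorems for matching priors were proved by \citet{MN} and \citet{DRSm}. They concern finite or compact parameter spaces and suitably continuous, possibly randomized, families of credible sets. They do not apply to posterior quantiles in the present model.

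Our starting point is \citet{SHL}. Those authors define the expected posterior coverage $\EPC_\pi(I)=E[P^\pi(\theta_i\in I\mid y)]$, the expectation being under \eqref{L1}--\eqref{L2}. Their Theorem 2 states that
\begin{equation}\label{shl}
\EPC_\pi(I)=\EBC(I)+o(m^{-1})=1-\alpha+o(m^{-1})
\end{equation}
for $I=I^{\rm N}$ and $I=I^{\rm YL}$ when $\pi$ is
\[
\pi_{\rm SHL}(A)\propto A(A+D_i)\,\tr[V^{-2}].
\]
Here $A>0$ is fixed and the leverages are $O(m^{-1})$. The agreement holds only on average. By their Theorem 1, the posterior coverage itself contains a term of order $m^{-1}$ in the squared residual of area $i$, which no prior removes.

\subsection{Our contribution}

Let $I^\pi$ be the closed interval between the $\alpha/2$ and $1-\alpha/2$ posterior quantiles of $\theta_i$, and let $n=m-p$. Our main result, Theorem \ref{T3} with Corollary \ref{C1}, gives for all large $n$ a prior, free of $y$, such that
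\begin{align*}
P^\pi(\theta_i\in I^\pi\mid y)&=1-\alpha &&\text{for every }y,\\
\EBC(I^\pi)&\ge1-\alpha &&\text{for every }\beta\text{ and every }A\ge0,\\
\EBC(I^\pi)&=1-\alpha+O(n^{-k}) &&\text{for every }k\text{ and every fixed }A>0.
\end{align*}
The first line holds by the definition of $I^\pi$. The second is Morris's requirement \eqref{morris}, with no error term. The third replaces the $o(m^{-1})$ in \eqref{shl} by an error below every power. We know of no earlier proof of either the second or the third property for an HB interval in this model. For the intervals \eqref{Ih}, which need no integration, Theorem \ref{T2} achieves \eqref{shl} with error $O(n^{-k})$ for any given $k$. These results allow $p$ to grow and the leverages to be large.

The proof has two steps. First, we expand the coverage to all orders, uniformly from $A$ of order $n^{-1/2}$ up to infinity, and cancel the terms one at a time. The tools are classical: Laplace's method, as used for this model by \citet{DRS}, the symmetry argument of \citet{KH}, and successive correction of a series as in \citet{Welch}. Second, we tilt the prior just enough to fix the sign of the remainder, and truncate it near zero, where the expansion fails. The main point of this step is that truncation does not spoil the coverage.

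Section \ref{S3} sets out notation and conditions, Section \ref{S4} gives the expansions, and Section \ref{S5} constructs the priors. Special cases and a discussion follow in Sections \ref{S6} and \ref{S7}. Appendix \ref{AppA} proves the main results and Appendix \ref{AppB} the lemmas.

\section{Notations and regularity conditions}\label{S3}

We fix an area $i$ and a level $\alpha\in(0,1)$, and write $\hat\theta$ and $\delta$ for $\hat\theta_i$ and $\delta_i$. The standard normal density is $\phi$. Let
\[
q_i=x_i'(X'X)^{-1}x_i,\qquad P=V^{-1}-V^{-1}X(X'V^{-1}X)^{-1}X'V^{-1},\qquad \cE=A\frac{d}{dA}.
\]
The \emph{elasticities} of a prior and of an adjustment factor are $\rho=\cE\log\pi$ and $\eta=\cE\log h$. Conditions R1 and R2 are assumed throughout.
\begin{enumerate}
\item[R1:] $\mathrm{Rank}(X)=p$ and $q_i<1$. The case $p=0$, with $P=V^{-1}$, is allowed.
\item[R2:] $1\le D_j\le\bar D$ for all $j$. The lower bound only fixes the unit of measurement.
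\item[R3:] A prior is \emph{regular with lower end} $a\ge0$ if it vanishes below $a$, is positive and smooth on $(a,\infty)$, and satisfies there
\[
|\cE^r\rho|\le M_r\quad(r=0,1,\dots),\qquad \rho(A)\ge-M_0\sqrt n\,A .
\]
The same definition applies to $h$, which is extended to $A=a$ by continuity.
\end{enumerate}
If $q_i=1$, both $I^\pi$ and $I^h$ are the direct interval, so R1 loses nothing. The last inequality in R3 follows from $|\rho|\le M_0$ when $a\ge n^{-1/2}$.

\emph{All constants, including those implicit in $O(\cdot)$ and in ``large'' or ``small'', depend only on $\alpha$, $\bar D$, the $M_r$, and the order of the expansion or moment concerned}, unless $A$ is said to be fixed.

Choose an $m\times n$ matrix $K$ with $K'K=I$, $K'X=0$ and $K'\mathrm{diag}(D_j)K=\mathrm{diag}(d_j)$, where $1\le d_1\le\dots\le d_n\le\bar D$. Put $w=K'y$ and $\tau_j=D_iK_{ij}$. The $w_j$ are independent $N(0,A+d_j)$. From $P=K(K'VK)^{-1}K'$, $\hat\theta=y_i-D_i(Py)_i$ and $\delta^2=D_i-D_i^2P_{ii}$ we get
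\begin{equation}\label{canon}
\hat\theta(A)=y_i-\sum_j\frac{\tau_jw_j}{A+d_j},\qquad
\delta^2(A)=D_i-\sum_j\frac{\tau_j^2}{A+d_j}.
\end{equation}
Up to a constant, $\log L_{\rm RE}$ is $\ell(A)=-\frac12\sum_j\{\log(A+d_j)+w_j^2/(A+d_j)\}$.

Our expansion parameter is the asymptotic relative standard error for estimating $A$:
\begin{equation}\label{eps}
\eps=\eps(A)=\frac1A\Big(\frac2{\tr[P^2]}\Big)^{1/2},\qquad
\frac{\sqrt2\,(A+1)}{A\sqrt n}\le\eps\le\frac{\sqrt2\,(A+\bar D)}{A\sqrt n}.
\end{equation}
In particular, small $\eps$ implies large $n$. With $b_j=A/(A+d_j)$, define
\[
\gamma=\cE\log\delta^2,\qquad
\lambda_r=\frac{\sum_jb_j^r}{\sum_jb_j^2}\quad(r\ge2),\qquad
\nu_r=\frac{\sum_j\tau_j^2b_j^{r+2}}{\sum_j\tau_j^2b_j^2}\quad(r\ge0).
\]
All of these lie in $(0,1]$; for $\gamma$, note that $\delta^2$ is positive, increasing and concave. When $p=0$ we have $\gamma=B_i$ and $\nu_1=1-B_i$. Since $\cE b_j=b_j(1-b_j)$,
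\begin{equation}\label{ring}
\begin{aligned}
\cE\eps&=-(1-\lambda_3)\eps, &\cE\lambda_r&=r(\lambda_r-\lambda_{r+1})-2(1-\lambda_3)\lambda_r,\\
\cE\gamma&=\gamma(1-2\nu_1-\gamma), &\cE\nu_r&=(r+2)(\nu_r-\nu_{r+1})-2(1-\nu_1)\nu_r.
\end{aligned}
\end{equation}
Let $\cR$ be the ring of polynomials in $\gamma$, the $\lambda_r$ and the $\nu_r$, with coefficients depending only on $z$. Each of its elements is bounded uniformly in $A$ and in the design, and $\cE\cR\subset\cR$.

\section{Asymptotic expansion of coverage and length}\label{S4}

Define
\begin{equation}\label{star}
\pi^*(A)\propto\frac{\tr[P^2]\,\delta^2(A)}{(P^2)_{ii}},\qquad
h^*(A)\propto\frac{\delta(A)^{(1+z^2)/2}}{(P^2)_{ii}} .
\end{equation}
Their elasticities are
\[
\rho^*=\gamma+2\nu_1-2\lambda_3,\qquad \eta^*=2\nu_1+\tfrac14(1+z^2)\gamma .
\]
Both functions are regular with lower end $0$, because $\lambda_3\le b_1\le A$. The prior $\pi^*$ is the Fisher information for $A$ divided by $d\log\delta^2/dA$, which is the form suggested by the predictive matching equation of \citet{DMGS}.

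\begin{theorem}\label{T1}
Let $k\ge2$, and let $\pi$ and $h$ be regular with lower ends at most $a$. There is $\eps_0>0$ such that the following holds whenever $A\ge2a$ and $\eps(A)\le\eps_0$. The posterior is proper, $\tilde A$ exists, and
\begin{align}
\EBC(I^\pi)-(1-\alpha)&=z\phi(z)\gamma\Big\{\eps^2(\rho-\rho^*)+\sum_{j=2}^{k-1}\eps^{2j}R_j+O(\eps^{2k})\Big\},\label{E1}\\
\EBC(I^h)-(1-\alpha)&=z\phi(z)\gamma\Big\{\eps^2(\eta-\eta^*)+\sum_{j=2}^{k-1}\eps^{2j}R_j'+O(\eps^{2k})\Big\},\label{E2}\\
\EBC(I^h)-\EPC_\pi(I^h)&=z\phi(z)\gamma\Big\{\eps^2(\rho-\rho^*)+\sum_{j=2}^{k-1}\eps^{2j}R_j''+O(\eps^{2k})\Big\}.\label{E3}
\end{align}
Here $R_j$, $R_j'$ and $R_j''$ are fixed polynomials over $\cR$ in, respectively, the $\cE^r\rho$, the $\cE^r\eta$, and both. The expected lengths are
\begin{equation}\label{len}
\begin{aligned}
E|I^\pi|&=2z\delta\big[1+\tfrac12\gamma\eps^2\{\rho-\rho^*+\nu_1+z^2\gamma/4\}+O(\gamma\eps^4)\big],\\
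E|I^h|&=2z\delta\big[1+\tfrac12\gamma\eps^2\{\eta-\eta^*+\nu_1+z^2\gamma/4\}+O(\gamma\eps^4)\big].
\end{aligned}
\end{equation}
\end{theorem}

The proof is in Appendix \ref{AppA1}.

\begin{remark}\textbf{[Uniformity]}
Two features of the remainder are needed for \eqref{morris}. It remains controlled for $A$ as small as a large multiple of $n^{-1/2}$. It also carries the factor $\gamma$, which tends to zero as $A\to\infty$ or $q_i\to1$. A remainder without this factor, however small in $n$, could not determine the sign of the coverage error for all $A$.
\end{remark}

\section{Desired priors and their coverage}\label{S5}

\subsection{Matching to any order}

\begin{theorem}\label{T2}
There are $Q_j,Q_j'\in\cR$, $j\ge1$, with the following properties. For $k\ge2$ put
\[
\rho^{[k]}=\rho^*+\sum_{j=1}^{k-2}\eps^{2j}Q_j,\qquad
\eta^{[k]}=\eta^*+\sum_{j=1}^{k-2}\eps^{2j}Q_j' .
\]
Let $\pi^{[k]}$ and $h^{[k]}$ have these elasticities and lower end $n^{-1/2}$. Then, for all $A$ with $\eps(A)$ small:
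\begin{enumerate}
\item[(i)] $\EBC(I^{\pi^{[k]}})=1-\alpha+O(\gamma\eps^{2k})$;
\item[(ii)] $\EBC(I^{h^{[k]}})=1-\alpha+O(\gamma\eps^{2k})$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(iii)] for every regular $h$ with lower end at most $n^{-1/2}$, there is a regular prior $\pi$ such that $\EPC_\pi(I^h)=\EBC(I^h)+O(\gamma\eps^{2k})$ for all $A$ with $\eps(A)$ small.
\end{enumerate}
\end{theorem}

For fixed $A>0$, parts (ii) and (iii) together give \eqref{shl} with $O(n^{-k})$ in place of $o(m^{-1})$. Part (iii) also applies to $I^{\rm N}$ itself. The $Q_j$ come from a finite algebraic recursion, given with the proof in Appendix \ref{AppA1}.

\subsection{Guaranteed coverage}

Theorem \ref{T2} leaves the sign of the error open and says nothing about $A$ near zero. For a cut-off $a>0$, define
\begin{equation}\label{prior}
\pi_{k,a}(A)\propto\pi^{[k]}(A)\,
\exp\Big[\int_a^A\Big\{\frac{\eps(u)}{\eps(a)}\Big\}^{2k-2}\frac{du}u\Big]\,\mathbf 1(A>a).
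\end{equation}

\begin{theorem}\label{T3}
For each $k\ge2$ there are positive constants $L_k$, $a_k$ and $C_k$, depending only on $k$, $\alpha$ and $\bar D$, with the following property. If $L_kn^{-1/2}\le a\le a_k$, then $\pi=\pi_{k,a}$ has a proper posterior, and:
\begin{enumerate}
\item[(i)] $\EBC(I^\pi)\ge1-\alpha$ for all $\beta\in\mathbb R^p$ and all $A\ge0$;
\item[(ii)] $\EBC(I^\pi)\le1-\alpha+C_k\{a(1+A)/A\}^{2k}$ for all $A>0$;
\item[(iii)] for $A\ge2a$,
\[
\Big|\frac{E|I^\pi|}{2z\delta}-1-\tfrac12\gamma\eps^2\big(\nu_1+z^2\gamma/4\big)\Big|\le C_k\{a(1+A)/A\}^4 .
\]
\end{enumerate}
\end{theorem}

With $a=L_kn^{-1/2}$, the excess coverage at a fixed $A>0$ is $O(n^{-k})$. Letting $k$ grow slowly with $n$ gives all orders at once.

\begin{corollary}\label{C1}
There is $n_0=n_0(\alpha,\bar D)$ such that every design with $m-p\ge n_0$ has a prior $\pi$, with proper posterior, for which $I^\pi$ satisfies \eqref{morris}. These priors can be chosen so that, for every $N$ and every $t>0$,
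\[
\sup_{\beta}\ \sup_{A\ge n^{-1/2+t}}\big|\EBC(I^\pi)-(1-\alpha)\big|\le C(N,t,\alpha,\bar D)\,n^{-N}.
\]
\end{corollary}

Theorem \ref{T1} does not apply near or below the cut-off. That range is handled by the next result.

\begin{proposition}\label{P1}
Let $N\ge3$. There are constants $L$ and $a_0$ such that the following holds for $Ln^{-1/2}\le a\le a_0$. If $\pi^\circ$ is regular with lower end $a/4$ and $\pi$ is its restriction to $(a,\infty)$, then
\begin{enumerate}
\item[(i)] $\EBC(I^\pi)\ge1-\alpha$ for $0\le A\le a-n^{-1/2}$;
\item[(ii)] $\EBC(I^\pi)\ge\EBC(I^{\pi^\circ})-C\gamma\eps^N$ for $a-n^{-1/2}\le A\le2a$.
\end{enumerate}
\end{proposition}

Theorem \ref{T3} is proved in Appendix \ref{AppA1}, and Proposition \ref{P1} and Corollary \ref{C1} in Appendix \ref{AppA2}.

\begin{remark}\textbf{[Length]}
Suppose that an interval covered by Theorem \ref{T1} has $\EBC\ge1-\alpha$ at $A$. By \eqref{E1} or \eqref{E2}, $\rho-\rho^*$ or $\eta-\eta^*$ is then at least $-C\eps^2$. By \eqref{len}, its expected length is at least
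\[
2z\delta\{1+\tfrac12\gamma\eps^2(\nu_1+z^2\gamma/4)-C\gamma\eps^4\}.
\]
For fixed $A$, the interval of Theorem \ref{T3} with $a=L_kn^{-1/2}$ attains this bound up to $O(n^{-2})$. Within these classes, coverage at all $A$ therefore costs no more at order $1/n$ than coverage at a single $A$.
\end{remark}

\begin{remark}\textbf{[An explicit choice]}
The prior $\pi_{2,a}$ involves no $Q_j$ and does not depend on $\alpha$. With $a=n^{-1/2}\log n$ it contains no unspecified constant. For each $\alpha$ it satisfies \eqref{morris} for all large $n$, with excess coverage $O(n^{-2}\log^4n)$ at fixed $A>0$.
\end{remark}

\section{Special cases}\label{S6}

\subsection{Few covariates and small leverage}

For $p=0$, the functions \eqref{star} are exactly $\pi_{\rm SHL}$ and $h_{\rm N}$. In the setting of \citet{SHL} they differ from these only slightly, and \eqref{shl} sharpens as follows.

\begin{corollary}\label{C2}
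Let $p$ and $A>0$ be fixed and let $q_i=O(m^{-1})$. For $I=I^{\rm N}$ and $I=I^{\rm YL}$,
\[
\EPC_{\pi_{\rm SHL}}(I)=1-\alpha+O(m^{-2}),\qquad \EBC(I)=1-\alpha+O(m^{-2}).
\]
Also $\EBC(I^{\pi_{\rm SHL}})=1-\alpha+O(m^{-2})$.
\end{corollary}

\begin{remark}\textbf{[Conditions]}
In taking expectations, \citet{SHL} use their conditions R6 and R7. These ask that the residual maximum likelihood estimator have finite negative moments and that $d\log\pi/dA$ be bounded. Corollary \ref{C2} needs neither. This matters, since that estimator is zero with positive probability and $d\log\pi_{\rm SHL}/dA$ is unbounded near zero.
\end{remark}

\subsection{The balanced case}

Let $D_j=1$ for all $j$. Then $\lambda_3=\nu_1$, $\rho^*=\gamma$ and $\pi^*\propto(A+q_i)/(A+1)$. The prior $A/(A+1)$ of \citet{DGM} and \citet{SHL} has $\rho-\rho^*=q_i/(A+q_i)$. Its matching error is therefore of exact order $1/n$ when $q_i$ stays away from $0$ and $1$.

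The flat prior, which here equals $\pi_{\rm DRS}$, has $\rho-\rho^*=-\gamma$. For $q_i$ bounded away from $1$, its credible interval violates \eqref{morris} for all large $n$. In the common mean case this is already implicit in the expansion of \citet{DGM}. By contrast, Theorem \ref{T3} gives \eqref{morris} for
\[
\pi_{2,a}(A)\propto\frac{A+q_i}{A+1}\,A^{t}\exp\Big\{-t\Big(\frac2A+\frac1{2A^2}\Big)\Big\}\mathbf 1(A>a),\qquad t=\frac{a^2}{(1+a)^2}.
\]

\subsection{One prior for all areas}

The priors above depend on $i$, as $\pi_{\rm SHL}$ does. The guarantee \eqref{morris} alone does not require this.

\begin{corollary}\label{C3}
There are $L$ and $a_0$, depending only on $\alpha$ and $\bar D$, such that for $Ln^{-1/2}\le a\le a_0$ the prior $A^3\mathbf 1(A>a)$ gives \eqref{morris} for each of the $m$ areas. The excess coverage is $O(\eps^2)$ for $A\ge2a$.
\end{corollary}

\section{Discussion}\label{S7}

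In the two-level normal model, the agreement between HB and EB interval estimation does not stop at second order. An ordinary credible interval can be an EB confidence interval in the strict sense of \eqref{morris}, with an excess coverage that vanishes faster than any power of $1/n$ away from the boundary.

The results have limits. We have not evaluated $n_0$ or $L_k$ and report no simulations, so we make no claim for a particular small value of $m$. For $A$ of order $n^{-1/2}$ or less we prove only that the coverage is not too low. The sampling variances must have a bounded ratio. We do not know whether $\pi^*$ satisfies \eqref{morris} without the tilt and the cut-off. Models with several variance components are not treated here.

\appendix

\section{Appendix: proofs of the main results}\label{AppA}

\subsection{Proofs of theorems}\label{AppA1}

From now on $A>0$ is the true variance and $u$ is a running value of it. Functions written without an argument, such as $\eps$, $\gamma$ and $b_j$, are evaluated at $A$. The exceptions are the functions $\mu,\kappa,\omega,s$ of $u$ defined below. We write $\Pi$ for the posterior distribution of $u$ and $\av{\cdot}$ for the $\Pi$-mean. A tilde denotes evaluation at $u=\tilde A$.

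Let $Z_j=w_j/\sqrt{A+d_j}$, which are i.i.d.\ $N(0,1)$, and let $f_j=\tau_jb_j/(\sum_l\tau_l^2b_l^2)^{1/2}$. By \eqref{canon},
\begin{equation}\label{mukappa}
\begin{aligned}
\mu&:=\frac{\hat\theta(u)-\hat\theta(A)}{\delta(A)}=\sqrt{\frac\gamma A}\,(u-A)\sum_jf_jZ_j\frac{\sqrt{A+d_j}}{u+d_j},\\
\kappa&:=\frac{\delta^2(u)}{\delta^2(A)}-1=\frac\gamma A\,(u-A)\sum_jf_j^2\frac{A+d_j}{u+d_j}.
\end{aligned}
\end{equation}
Since $\mathrm{Cov}(y_i-\theta_i,w_j)=\tau_j$, the variable $\{\theta_i-\hat\theta(A)\}/\delta(A)$ is $N(0,1)$ and independent of $w$ under \eqref{L1}--\eqref{L2}. Its posterior distribution is the $\Pi$-mixture of the laws $N(\mu,1+\kappa)$. Put $\Psi(x,\mu,\kappa)=\Phi\{(x-\mu)/\sqrt{1+\kappa}\}$. On this standardized scale, $I^\pi$ is $[-x_-,x_+]$ and $I^h$ is $[-\tilde x_-,\tilde x_+]$, where
\[
\av{\Psi(x_\pm,\pm\mu,\kappa)}=\Phi(z),\qquad \tilde x_\pm=\pm\tilde\mu+z\sqrt{1+\tilde\kappa}.
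\]
The map $w\mapsto-w$ preserves the law of $w$, leaves $\Pi$ and $\tilde A$ unchanged, and reverses the sign of $\mu$. Hence, for every $\beta$,
\begin{equation}\label{reduce}
\begin{gathered}
\EBC(I^\pi)=E[\Phi(x_+)+\Phi(x_-)]-1=2E\Phi(x_+)-1,\qquad E|I^\pi|=2\delta\,Ex_+,\\
\EBC(I^h)=2E\Phi(\tilde x_+)-1,\qquad E|I^h|=2\delta\,E\tilde x_+,\\
\EPC_\pi(I^h)=2E\av{\Psi(\tilde x_+,\mu,\kappa)}-1 .
\end{gathered}
\end{equation}

All random errors will be bounded in terms of
\[
\Xi=1+\frac1{\sqrt n}\max_l\Big|\sum_{j\le l}(Z_j^2-1)\Big|+\max_l\Big|\sum_{j\le l}f_jZ_j\Big|+\frac n{\sum_jZ_j^2}.
\]
Doob's inequality and the moments of the normal and $\chi^2$ laws give $E\Xi^r\le C_r$ for integers $r\le n/4$. We write $\bar O(t)$ for a quantity bounded by $Ct\,\Xi^C$. For large $n$ its expectation is $O(t)$. Finally, put
\[
\omega=\frac{|u-A|}{1+u},\qquad s=\frac{u-A}{A\eps},\qquad \Gamma=\frac{\gamma(1+A)}A,\qquad H=\eps^{-1/8}.
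\]
On the event $\Xi^3>H$ we have $\eps\,\Xi^{24}>1$. Therefore
\begin{equation}\label{bad}
\mathbf 1(\Xi^3>H)=\bar O(\eps^N)\quad\text{for every }N.
\end{equation}
The next four lemmas are proved in Appendix \ref{AppB}.

\begin{lemma}\textbf{[Concentration]}\label{Lconc}
Let $\pi$ and $h$ be regular with lower ends at most $a$, let $r\ge1$, and let $n$ be large. The posterior is proper and $\tilde A$ exists. For every $A>0$:
\begin{enumerate}
\item[(i)] $c\,\Gamma\omega\le|\kappa|\le C\,\Gamma\omega$ and $|\mu|\le C\sqrt\Gamma\,\Xi\,\omega$ for all $u\ge0$;
\item[(ii)] $\av{\omega^r}^{1/r}$, $\tilde\omega$ and $|\tilde A-A|/(1+A)$ are at most $C\{\Xi^2/\sqrt n+(a-A)_+\}$;
\item[(iii)] if $A\ge a-n^{-1/2}$, $\eps$ is small and $\Xi^3\le H$, then $\Pi(|s|>H)\le e^{-H/4}$.
\end{enumerate}
\end{lemma}

By \eqref{eps}, $\Gamma/\sqrt n\le\gamma\eps$ and $\Gamma/n\le\gamma\eps^2$. So for $A\ge a-n^{-1/2}$, parts (i) and (ii) give
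\begin{equation}\label{size}
\av{|\mu|^r}^{1/r}+|\tilde\mu|\le C\sqrt\gamma\,\eps\,\Xi^3,\qquad
\av{|\kappa|^r}^{1/r}+|\tilde\kappa|\le C\gamma\eps\,\Xi^3 .
\end{equation}
A \emph{monomial} is a product of moments $\av{\mu^j\kappa^l}$ and of powers of $\tilde\mu$ and $\tilde\kappa$. Its \emph{type} is $(J,J')$, where $J$ is its total degree in $\mu,\tilde\mu$ and $J'$ its total degree in $\kappa,\tilde\kappa$. Its \emph{degree} is $J+J'$, and it is \emph{even} if $J$ is even. By the sign symmetry above, monomials that are not even have mean zero.

\begin{lemma}\textbf{[Quantiles of a normal mixture]}\label{Lquant}
Let $N\ge3$, let $\Pi$ be any distribution of $(\mu,\kappa)$ on $\mathbb R\times(-1,\infty)$, and suppose that $\Delta=\av{(|\mu|+|\kappa|)^N}^{1/N}<\infty$. Each of $x_+-z$ and $\Phi(x_+)-\Phi(z)$ equals a fixed linear combination of monomials of degrees $1,\dots,N-1$, plus $O(\Delta^N)$. The even terms of degree at most two are, respectively,
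\begin{align}
&\tfrac z2\big\{\av\kappa+\av{\mu^2}-\av\mu^2+\tfrac{z^2-3}4\av{\kappa^2}-\tfrac{z^2-2}4\av\kappa^2\big\},\label{q1}\\
&\tfrac{z\phi(z)}2\big\{\av\kappa+\av{\mu^2}-2\av\mu^2+\tfrac{z^2-3}4\av{\kappa^2}-\tfrac{z^2-1}2\av\kappa^2\big\}.\label{q2}
\end{align}
\end{lemma}

\begin{lemma}\textbf{[Expectation of a monomial]}\label{Lmom}
Under the conditions of Theorem \ref{T1}, a nonconstant even monomial $S$ of type $(J,J')$ satisfies
\[
ES=\gamma^{J/2+J'}\Big\{\sum_{j=1}^{k-1}\eps^{2j}S_j+O(\eps^{2k})\Big\}.
\]
The $S_j$ are fixed polynomials in the $\lambda_r$, $\nu_r$, $\cE^r\rho$ and $\cE^r\eta$, and $S_j=0$ if $2j<J+J'$. They involve $\rho$ only if $S$ contains a moment, and $\eta$ only if $S$ contains $\tilde\mu$ or $\tilde\kappa$. For degree at most two, $S_1$ is as follows.
\[
\begin{array}{l|c}
S&S_1\\\hline
\av\kappa&\rho+2\lambda_3-2\nu_1\\
\tilde\kappa&\eta-\nu_1\\
\av{\mu^2}&2\nu_1\\
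\av\mu^2,\ \tilde\mu\av\mu,\ \tilde\mu^2&\nu_1\\
\av{\kappa^2}&2\\
\av\kappa^2,\ \tilde\kappa\av\kappa,\ \tilde\kappa^2&1
\end{array}
\]
\end{lemma}

\begin{lemma}\textbf{[Mixtures of wider normal laws]}\label{Lwide}
For any distribution $\Pi$ of $(\mu,\kappa)$ on $\mathbb R\times[0,\infty)$,
\[
\Phi(x_+)+\Phi(x_-)-2\Phi(z)\ge c\,\Big\langle\frac\kappa{1+\kappa}\Big\rangle-C\,\Big\langle\frac{\mu^2}{1+\kappa}\Big\rangle,
\]
where $c,C>0$ depend only on $z$.
\end{lemma}

We use the following fact several times. If a function is smooth near the origin and grows at most linearly, then it differs from its Taylor polynomial of degree $N-1$ by $O(|v|^N)$ at \emph{every} point $v$ of its domain. We call this the global Taylor bound.

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Take $N=2k$. Apply Lemma \ref{Lquant} to $x_+$ and $\Phi(x_+)$. Apply the global Taylor bound, in the variables $(\tilde\mu,\tilde\kappa,\mu,\kappa)$, to $\tilde x_+$, $\Phi(\tilde x_+)$ and $\Psi(\tilde x_+,\mu,\kappa)$. Each random variable in \eqref{reduce} becomes a constant, plus a fixed linear combination of monomials, plus a remainder. By \eqref{size} and $\gamma\le1$, the remainder is $\bar O(\gamma\eps^{2k})$.

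Only even monomials contribute to the expectation, and for these $J/2+J'$ is a positive integer. Lemma \ref{Lmom} thus gives expansions of the stated form, in which only monomials of degree at most two contribute to the coefficient of $\eps^2$.

By the table, the braces in \eqref{q1} and \eqref{q2} have means
\[
\gamma\eps^2(\rho-\rho^*+\nu_1+z^2\gamma/4)\quad\text{and}\quad\gamma\eps^2(\rho-\rho^*),
\]
up to $O(\gamma\eps^4)$. The even terms of degrees one and two in $\tilde x_+$, $\Phi(\tilde x_+)$ and $\av{\Psi(\tilde x_+,\mu,\kappa)}$ are, respectively,
\begin{gather*}
\tfrac z2\big\{\tilde\kappa-\tfrac14\tilde\kappa^2\big\},\qquad
\tfrac{z\phi(z)}2\big\{\tilde\kappa-\tilde\mu^2-\tfrac{1+z^2}4\tilde\kappa^2\big\},\\
\tfrac{z\phi(z)}2\big\{\big\langle\tilde\kappa-\kappa-(\tilde\mu-\mu)^2-\tfrac12(\tilde\kappa^2-\kappa^2)+\tfrac{1-z^2}4(\tilde\kappa-\kappa)^2\big\rangle\big\}.
\end{gather*}
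Up to $O(\gamma\eps^4)$, these three braces have means $\gamma\eps^2$ times
\[
\eta-\eta^*+\nu_1+z^2\gamma/4,\qquad \eta-\eta^*,\qquad (\eta-\eta^*)-(\rho-\rho^*).
\]
Substitution in \eqref{reduce} proves \eqref{E1}--\eqref{len}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
By \eqref{ring}, for $Q\in\cR$,
\begin{equation}\label{deriv}
\cE(\eps^{2j}Q)=\eps^{2j}\{\cE Q-2j(1-\lambda_3)Q\}\in\eps^{2j}\cR .
\end{equation}
Substitute the formal series $\rho=\rho^*+\sum_{j\ge1}\eps^{2j}Q_j$ in $\eps^2(\rho-\rho^*)+\sum_{l\ge2}\eps^{2l}R_l$, using \eqref{deriv} for the derivatives. The result is a formal series in $\eps^2$ over $\cR$. Each $R_l$ is multiplied by at least $\eps^4$. Hence the coefficient of $\eps^{2j+2}$ is $Q_j+F_j$, where $F_j\in\cR$ is determined by $Q_1,\dots,Q_{j-1}$. Define $Q_j=-F_j$ recursively. For $\rho=\rho^{[k]}$, the coefficients of $\eps^2,\dots,\eps^{2k-2}$ then vanish.

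On $(n^{-1/2},\infty)$ we have $\eps\le\sqrt2(1+\bar D)$, so $\pi^{[k]}$ is regular by \eqref{deriv}. By \eqref{eps}, small $\eps$ forces $A\ge2n^{-1/2}$. Thus \eqref{E1} gives (i). The same recursion applied to \eqref{E2} gives (ii).

For (iii), adjoin the functions $\cE^r\eta$ to $\cR$. The enlarged ring still consists of bounded functions and is closed under $\cE$. Apply the recursion in this ring to \eqref{E3}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Take $a_k\le1$. By \eqref{eps}, $\eps(a)\le C/L_k$. Since $-1\le\cE\log\eps\le0$, we have $\eps(A)\le4\eps(a)$ for $A\ge a/4$. We may thus assume that $L_k\ge4$ and that $\eps\le1$ on $(a/4,\infty)$.

Put $T(A)=\{\eps(A)/\eps(a)\}^{2k-2}$. On $(a/4,\infty)$ we have $T\le4^{2k-2}$ and, by \eqref{deriv}, $|\cE^rT|\le C_rT$. Let $\pi^\circ$ have elasticity $\rho^{[k]}+T$ and lower end $a/4$. Then $\pi$ is the restriction of $\pi^\circ$ to $(a,\infty)$. Both priors are regular, with constants $M_r$ that do not depend on $a$, $n$ or $L_k$. Since $n\ge L_k^2$, their posteriors are proper when $L_k$ is large.

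For large $L_k$, Theorem \ref{T1} applies to $\pi^\circ$ when $A\ge a/2$, and to $\pi$ when $A\ge2a$. Adding $T$ to $\rho^{[k]}$ changes each $R_j$ by $O(T)$. In these two ranges, the EB coverage of the respective credible interval therefore exceeds $1-\alpha$ by
\begin{equation}\label{gain}
z\phi(z)\gamma\{\eps^2T+O(\eps^4T)+O(\eps^{2k})\}=z\phi(z)\gamma\eps^2T\{1+O(\eps(a)^2)\}.
\end{equation}
Here we used $\eps^{2k}=\eps^2T\,\eps(a)^{2k-2}$. For large $L_k$ the last brace lies in $[1/2,2]$. This proves (i) for $A\ge2a$.

Now use Proposition \ref{P1} with $N=2k$, decreasing $a_k$ and increasing $L_k$ as it requires. For $a-n^{-1/2}\le A\le2a$ we have $A\ge a/2$. Part (ii) of the proposition and \eqref{gain} give
\[
\EBC(I^\pi)-(1-\alpha)\ge\gamma\eps^2T\big\{\tfrac12z\phi(z)-C\eps(a)^{2k-2}\big\},
\]
which is positive for large $L_k$. Part (i) of the proposition covers the remaining values of $A$. This proves (i).

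Next, $\eps\le\eps/\eps(a)\le Ca(1+A)/A$ by \eqref{eps}. For $A\ge2a$, (ii) therefore follows from \eqref{gain}. For $A<2a$ it is trivial once $C_k\ge4^k$. Finally, for $A\ge2a$ we have $\rho-\rho^*=T+O(\eps^2)=O(\eps^2/\eps(a)^2)$, and (iii) follows from \eqref{len}.
\end{proof}

\subsection{Proofs of the proposition and corollaries}\label{AppA2}

\begin{proof}[\textbf{Proof of Proposition \ref{P1}}]
We take $a_0\le1$, so that $n\ge L^2$ is large.

\textbf{[(i) Below the cut-off]} Let $0<A\le a-n^{-1/2}$. The posterior is supported on $u>a$, where $\kappa\ge\kappa(a)>0$. Put $\kappa_*=\kappa(a)/\{1+\kappa(a)\}$. Since $\omega(a)\ge(a-A)/2$, Lemma \ref{Lconc}(i) gives, for $u>a$,
\[
\kappa_*\le\frac\kappa{1+\kappa}\le\frac{\kappa}{1+\kappa(a)}\le\frac{C\kappa_*\omega}{a-A},\qquad \mu^2\le C\,\Xi^2\omega\kappa .
\]
By Lemma \ref{Lconc}(ii) and $a-A\ge n^{-1/2}$, we have $\av{\omega^2}\le C\,\Xi^4(a-A)^2$. Hence
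\[
E\Big\langle\frac{\mu^2}{1+\kappa}\Big\rangle\le C\kappa_*(a-A)\,E\Xi^6\le C\kappa_*a .
\]
Lemma \ref{Lwide} and \eqref{reduce} give $\EBC(I^\pi)-(1-\alpha)\ge\kappa_*(c-Ca)$, which is positive if $a_0$ is small.

It remains to treat $A=0$. The posterior distribution function of $\theta_i$ is strictly increasing. It is continuous in $y$ by dominated convergence, because $\pi(u)\prod_j(u+d_j)^{-1/2}$ is integrable. So the endpoints of $I^\pi$ are continuous in $y$, and the set $\{(\theta,y):\theta_i\in I^\pi\}$ is closed. As $A\downarrow0$, the law of $(\theta,y)$ converges weakly to its law at $A=0$. The portmanteau theorem gives $\EBC(I^\pi)\ge1-\alpha$ there.

\textbf{[(ii) Near the cut-off]} Here $A\ge a/2$, so $\eps\le C/L$ is small. Let $\Pi^\circ$ be the posterior under $\pi^\circ$. Then $\Pi=\Pi^\circ(\,\cdot\mid u>a)$ is stochastically larger than $\Pi^\circ$. Both posteriors satisfy \eqref{size} and Lemma \ref{Lconc}(iii).

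Let $G(\Pi)$ be the sum of the even terms in the expansion of $\Phi(x_+)-\Phi(z)$ in Lemma \ref{Lquant}. By \eqref{reduce} and \eqref{size},
\[
\EBC(I^\pi)-\EBC(I^{\pi^\circ})=2E[G(\Pi)-G(\Pi^\circ)]+O(\gamma\eps^N).
\]
Both values of $G$ are $\bar O(\gamma)$. By \eqref{bad}, the event $\Xi^3>H$ contributes $O(\gamma\eps^N)$. Assume now that $\Xi^3\le H$.

Put $\Pi_t=(1-t)\Pi^\circ+t\Pi$. Since $G$ is a polynomial in the moments,
\[
G(\Pi)-G(\Pi^\circ)=\int_0^1\!\!\int\chi_t\,d(\Pi-\Pi^\circ)\,dt,\qquad
\chi_t=\sum_{j,l}\frac{\partial G}{\partial\av{\mu^j\kappa^l}}(\Pi_t)\,\mu^j\kappa^l .
\]
We claim that $\chi_t$ is increasing in $s$ on $|s|\le H$. By \eqref{size}, the moment $\av{\mu^j\kappa^l}$ under $\Pi_t$ is $O\{\gamma^{j/2+l}(\eps H)^{j+l}\}$. On $|s|\le H$, the series \eqref{local} in Appendix \ref{AppB} give
\[
|\mu|+|\partial_s\mu|\le C\sqrt\gamma\,\eps H^2,\qquad|\kappa|\le C\gamma\eps H,\qquad\partial_s\kappa=\gamma\eps\{1+O(\eps H)\}.
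\]
By \eqref{q2}, $G$ is $\frac12z\phi(z)\av\kappa$ plus even monomials of degree at least two. Each of the latter has $J/2+J'\ge1$. Therefore
\[
\partial_s\chi_t=\tfrac12z\phi(z)\gamma\eps+O(\gamma\eps^2H^4).
\]
This is positive because $\eps H^4=\eps^{1/2}$ is small, which proves the claim.

Let $\bar\chi_t$ equal $\chi_t$ on $|s|\le H$ and be extended continuously by constants outside. It is nondecreasing, so $\int\bar\chi_t\,d(\Pi-\Pi^\circ)\ge0$. The difference $\chi_t-\bar\chi_t$ vanishes on $|s|\le H$. By \eqref{size} and the bounds above, it has $L^2$ norm $O(\gamma)$ under both posteriors. By the Cauchy--Schwarz inequality and Lemma \ref{Lconc}(iii), its two integrals are $O(\gamma e^{-H/8})=O(\gamma\eps^N)$. Thus $G(\Pi)-G(\Pi^\circ)\ge-C\gamma\eps^N$, which proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C1}}]
Let $n_0=(L_2/a_2)^2$. Choose $k=k(n)\ge2$ tending to infinity so slowly that $L_kn^{-1/2}\le a_k$ for all $n\ge n_0$ and $C_k(2L_k)^{2k}=O(\log n)$. Use $\pi_{k,a}$ with $a=L_kn^{-1/2}$. Theorem \ref{T3}(i) gives \eqref{morris}.

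We may assume $t\le1/2$. For $A\ge n^{-1/2+t}$ we have $a(1+A)/A\le2L_kn^{-t}$. By Theorem \ref{T3}(ii), the excess coverage is $O(n^{-2tk(n)}\log n)$, which is $O(n^{-N})$ for every $N$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C2}}]
Write $P=V^{-1}-F$. The matrix $F$ is positive semidefinite, has rank $p$ and norm at most one, and satisfies $(F^2)_{ii}\le F_{ii}=O(m^{-1})$. In the expansion of $P^r$, each product containing $F$ therefore has trace $O(1)$ and, since $V$ is diagonal, $(i,i)$ entry $O(m^{-1})$. Now
\[
\gamma=\frac{AD_i^2(P^2)_{ii}}{D_i-D_i^2P_{ii}},\qquad \nu_1=\frac{A(P^3)_{ii}}{(P^2)_{ii}},\qquad\lambda_3=\frac{A\,\tr[P^3]}{\tr[P^2]}.
\]
So these quantities, and hence $\rho^*$ and $\eta^*$, are within $O(m^{-1})$ of their values in the model without covariates. In that model, $\pi^*=\pi_{\rm SHL}$ and $h^*=h_{\rm N}$, which shows also that these two functions are regular. Theorem \ref{T1} with $k=2$ proves the claims for $I^{\rm N}$ and $I^{\pi_{\rm SHL}}$.

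For $I^{\rm YL}$, first replace $h_{\rm N}$ by $h_{\rm YL}$ in \eqref{Ih}. This adds $Ar_i\tr[V^{-2}]/2\ge0$ to $\eta$. The new factor is regular: the matrix inequalities $\pm\cE^j(X'V^{-1}X)\le C_jX'V^{-1}X$ give $|\cE^jr_i|\le C_j'r_i\le C_j'(A+\bar D)q_i$. By Theorem \ref{T1}, both $\EBC$ and $\EPC$ rise by
\[
z\phi(z)B_ir_i/A+O(m^{-2})=z\phi(z)g_{2i}/g_{1i}+O(m^{-2}).
\]

Next replace $\delta$ by $\sqrt{g_{1i}}=(1-\zeta)\delta$. Near $A$, we have $\zeta=g_{2i}/(2g_{1i})+O(m^{-2})$, and the first two derivatives of $\zeta$ are $O(m^{-1})$. Also $\tilde A$ is a smooth function of $\tilde\kappa$ near $\tilde\kappa=0$, with bounded derivatives. Put $v=|\tilde\mu|+|\tilde\kappa|+|\mu|+|\kappa|$. The replacement changes $\Psi(\tilde x_+,\mu,\kappa)$ by
\[
-z\phi(z)\zeta(A)+\Lambda(\tilde\mu,\tilde\kappa,\mu,\kappa)+O(m^{-2}+m^{-1}v^2+v^4),
\]
where $\Lambda$ is linear with nonrandom $O(m^{-1})$ coefficients. For small $v$ this is Taylor's formula, and otherwise it follows from $0\le\Psi\le1$. The same formula with $\mu=\kappa=0$ applies to $\Phi(\tilde x_+)$.

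By Lemma \ref{Lmom} and symmetry, $\tilde\mu$, $\tilde\kappa$, $\av\mu$ and $\av\kappa$ have means $O(m^{-1})$. By \eqref{size}, the remainder has mean $O(m^{-2})$. Hence $\EBC$ and $\EPC$ both fall by $z\phi(z)g_{2i}/g_{1i}+O(m^{-2})$, which cancels the rise.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C3}}]
We have $\gamma\le1$, $\nu_1\le b_1\le1$ and $\lambda_3\ge b_n\ge b_1/\bar D$. Hence $3-\rho^*\ge2/\bar D$ for every area. Let $\pi^\circ=A^3\mathbf 1(A>a/4)$ and take $L$ large. By \eqref{E1} with $k=2$, the excess coverage lies between $c\gamma\eps^2$ and $C\gamma\eps^2$, for $\pi^\circ$ when $A\ge a/2$ and for $\pi$ when $A\ge2a$. Proposition \ref{P1} with $N=4$ gives \eqref{morris} for $A\le2a$.
\end{proof}

\section{Appendix: proofs of lemmas}\label{AppB}

Summation by parts gives, for any real $v_j$ and $t_j$,
\begin{equation}\label{abel}
\Big|\sum_jv_jt_j\Big|\le\Big(|v_n|+\sum_{j<n}|v_{j+1}-v_j|\Big)\max_l\Big|\sum_{j\le l}t_j\Big|.
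\end{equation}
The $d_j$ are ordered and lie in $[1,\bar D]$. For $v_j=(A+d_j)^r(u+d_j)^{-r'}$, a product of two monotone sequences, the first factor on the right is therefore at most $C(1+A)^r(1+u)^{-r'}$. For $v_j=b_j^r$ it equals $b_1^r$.

Define
\[
W_r=\frac\eps2\sum_jb_j^r(Z_j^2-1)\quad(r\ge1),\qquad U_r=\sum_jf_jb_j^{r+1/2}Z_j\quad(r\ge0).
\]
Since $\eps b_1\le C/\sqrt n$, \eqref{abel} gives $|W_r|+|U_r|\le C\,\Xi$, uniformly in $r$. Since $u+d_j=(A+d_j)(1+\eps sb_j)$, formula \eqref{mukappa} becomes, for $|\eps s|<1$,
\begin{equation}\label{local}
\mu=\sqrt\gamma\,\eps s\sum_{r\ge0}(-\eps s)^rU_r,\qquad \kappa=\gamma\eps s\sum_{r\ge0}(-\eps s)^r\nu_r .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{Lconc}}]
By R3, $\log\pi(u)+M_0\sqrt n\,u$ is nondecreasing, so $\pi$ has a finite limit at its lower end. At infinity $\pi$ grows at most like $u^{M_0}$, whereas $e^{\ell(u)}\le(1+u)^{-n/2}$. The same holds for $h$. Thus, for $n>2M_0+2$, the posterior is proper and $\tilde A$ exists. Part (i) follows from \eqref{mukappa} and \eqref{abel}.

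For the other parts, put $\xi=\log\{(1+u)/(1+A)\}$. Then
\[
\frac{d\ell}{d\xi}=\frac{1+u}2\sum_j\frac{A-u+(A+d_j)(Z_j^2-1)}{(u+d_j)^2}.
\]
Let $c_1=1/(2\bar D^2)$. Using $(A-u)/(1+u)=e^{-\xi}-1$ and \eqref{abel}, we get
\begin{equation}\label{score}
\Big|\frac{d\ell}{d\xi}-\vartheta n(e^{-\xi}-1)\Big|\le C_1\sqrt n\,\Xi e^{-\xi},\qquad c_1\le\vartheta=\vartheta(u)\le\tfrac12 .
\end{equation}
Using instead $\sum_jZ_j^2\ge n/\Xi$, we get
\begin{equation}\label{score2}
\frac{d\ell}{d\xi}\ge n\Big(\frac{c_1e^{-\xi}}\Xi-\frac12\Big).
\end{equation}
Define $\xi_0$ by $e^{\xi_0}=1+C_0\Xi^2/\sqrt n$, where $C_0$ is a large constant, and let $n\ge C_0^2$. There are three cases.
\begin{itemize}
\item If $\xi\ge\xi_0$, then \eqref{score} gives $d\ell/d\xi\le-\frac12c_1n(1-e^{-\xi})\le-\frac14c_1C_0\sqrt n$.
\item If $\xi\le-\xi_0$ and $C_1\Xi\le c_1\sqrt n/2$, then \eqref{score} gives
\[
d\ell/d\xi\ge\tfrac12c_1n(e^{-\xi}-1)-C_1\sqrt n\,\Xi\ge(\tfrac12c_1C_0-C_1)\sqrt n .
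\]
\item If $\xi\le-\xi_0$ and $C_1\Xi>c_1\sqrt n/2$, then $e^{-\xi}\ge c_1C_0\Xi/(2C_1)$, and \eqref{score2} gives $d\ell/d\xi\ge n\{c_1^2C_0/(2C_1)-\frac12\}$.
\end{itemize}
For large $C_0$ we conclude that $\mathrm{sign}(\xi)\,d\ell/d\xi\le-(2M_0+2)\sqrt n$ whenever $|\xi|\ge\xi_0$.

The logarithm of the posterior density of $\xi$ has derivative $d\ell/d\xi+(1+u)\rho(u)/u+1$. By R3, the middle term is at least $-2M_0\sqrt n$ everywhere. It is at most $2M_0\sqrt n$ for $\xi\ge\xi_0$, since then $u\ge n^{-1/2}$. On the support, the derivative is thus at most $-\sqrt n$ for $\xi\ge\xi_0$ and at least $\sqrt n$ for $\xi\le-\xi_0$.

Let $\xi_1=\max[\xi_0,\log\{(1+a)/(1+A)\}]$. Moving outward by $t$ from a point with $|\xi|>\xi_1$ multiplies the density by at most $e^{-\sqrt n\,t}$. Integrating,
\begin{equation}\label{tail}
\Pi(|\xi|>\xi_1+t)\le e^{-\sqrt n\,t},\qquad t\ge0 .
\end{equation}
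The same sign argument, applied to $\log h+\ell$, shows that $|\tilde\xi|\le\xi_1$.

Both $\omega=|1-e^{-\xi}|$ and $|u-A|/(1+A)=|e^\xi-1|$ are at most $e^{|\xi|}-1$. Also $e^{\xi_1}-1\le C_0\Xi^2/\sqrt n+(a-A)_+$. By \eqref{tail}, $|\xi|$ is stochastically smaller than $\xi_1$ plus an exponential variable of rate $\sqrt n$. This proves (ii) for $\sqrt n\ge2r$.

For (iii), \eqref{eps} shows that $H/\sqrt n\le1$ and that $|s|>H$ implies $|e^\xi-1|>H/\sqrt n$. Hence $|s|>H$ implies $|\xi|>H/(2\sqrt n)$. On the other hand, $\xi_1\le CH^{2/3}/\sqrt n$. As $H$ is large, \eqref{tail} gives (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{Lquant}}]
A monomial of degree $r\le N$ is at most $\Delta^r$ in absolute value. The mixture has first absolute moment at most $1+\Delta$, so $|x_+|\le C(1+\Delta)$ by Markov's inequality. The error bound is therefore trivial when $\Delta$ exceeds a fixed small constant.

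Let $\Delta$ be small. On $[z-1,z+1]$ we have $|\av{\Psi(x,\mu,\kappa)}-\Phi(x)|\le C\Delta$, so $e=x_+-z$ is $O(\Delta)$. Apply the global Taylor bound to $\Psi(z+e,\mu,\kappa)$, take the $\Pi$-mean, and divide by $\phi(z)$. The equation defining $x_+$ becomes
\begin{equation}\label{fix}
e=\av\mu+\tfrac z2\av\kappa+\big\langle\tfrac12(e-\mu)\kappa-\tfrac{3z}8\kappa^2+\tfrac z2(e-\mu-\tfrac z2\kappa)^2\big\rangle+\av{F(e,\mu,\kappa)}+O(\Delta^N),
\end{equation}
where $F$ is a fixed polynomial with terms of degrees $3,\dots,N-1$. On the right, $e$ occurs only in terms of degree at least two. Each substitution of \eqref{fix} into itself therefore gains one power of $\Delta$. Finitely many substitutions give the expansion of $e$, and Taylor's formula gives that of $\Phi(z+e)$.

The first substitution yields \eqref{q1}. Then \eqref{q2} follows from $\Phi(z+e)-\Phi(z)=\phi(z)(e-ze^2/2)+O(|e|^3)$.
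\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{Lmom}}]
Call a random variable \emph{expandable} if, for each $N$ and for small $\eps$, it equals $\sum_{r<N}\eps^rY_r+\bar O(\eps^N)$. Here $Y_r$ must be a fixed polynomial in the $W_t$, $U_t$, $\lambda_t$, $\nu_t$, $\cE^t\rho$ and $\cE^t\eta$, each of whose terms has degree congruent to $r$ modulo $2$ in the $W_t$. Products of expandable variables are expandable.

We first show that $\gamma^{-j/2-l}\av{\mu^j\kappa^l}$, $\tilde\mu/\sqrt\gamma$ and $\tilde\kappa/\gamma$ are expandable. By \eqref{bad} and \eqref{size}, it suffices to work on the event $\Xi^3\le H$.

\textbf{[Posterior moments]} We have
\[
\ell(u)-\ell(A)=-\frac12\sum_j\Big[\log(1+\eps sb_j)+Z_j^2\Big\{\frac1{1+\eps sb_j}-1\Big\}\Big],\qquad \frac{\eps^2}2\sum_jb_j^2=1 .
\]
For $|s|\le H$ we have $|u-A|\le A/4$, so $u$ is interior to the support of $\pi$. Expanding in $\eps s$ gives
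\[
\log\frac{\pi(u)e^{\ell(u)}}{\pi(A)e^{\ell(A)}}=W_1s-\frac{s^2}2+\psi(s),\qquad
\psi(s)=\sum_{r=1}^{N-1}\eps^rp_r(s)+O\{\eps^N\Xi(1+|s|)^{N+2}\},
\]
where
\[
p_r(s)=(-1)^r\Big\{W_{r+1}s^{r+1}-\frac{r+1}{r+2}\lambda_{r+2}s^{r+2}\Big\}+\frac{s^r}{r!}(\cE-1)\cdots(\cE-r+1)\rho .
\]
In particular, $p_1=\rho s-W_2s^2+\frac23\lambda_3s^3$. The derivative $\psi'$ has the termwise differentiated expansion, with the same remainder bound. Each term $\eps^rp_r$, the function $W_1s-s^2/2$, and both series in \eqref{local} are invariant under the formal substitution
\begin{equation}\label{sym}
(\eps,s,W_1,W_2,\dots)\mapsto(-\eps,-s,-W_1,-W_2,\dots).
\end{equation}

By Lemma \ref{Lconc}(iii), \eqref{size} and the Cauchy--Schwarz inequality,
\[
\frac{\av{\mu^j\kappa^l}}{\gamma^{j/2+l}}
=\frac{\int_{-H}^H\gamma^{-j/2-l}\mu^j\kappa^l\,e^{\psi(s)}\phi(s-W_1)\,ds}{\int_{-H}^He^{\psi(s)}\phi(s-W_1)\,ds}+O(e^{-H/8}).
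\]
On the range of integration, $|\psi|\le C\eps H^3\le1$. We may therefore expand $e^\psi$ and use \eqref{local}. Each integrand becomes $\phi(s-W_1)$ times the sum of a polynomial and a remainder $O\{\eps^N(\Xi+|s|)^C\}$. The remainder integrates to $\bar O(\eps^N)$. Since $|W_1|\le H/2$, extending the integrals of the polynomials to $\mathbb R$ costs $\bar O(e^{-H})$.

The denominator is $1+O(\eps\,\Xi^3)\ge1/2$, so the two expansions can be divided. The parity condition follows from \eqref{sym}. Thus the moment is expandable, and by \eqref{local} its expansion starts at $r=j+l$.

\textbf{[The maximizer]} By Lemma \ref{Lconc}(ii) and \eqref{eps}, $|\tilde s|\le C\,\Xi^2<H$. So $\tilde A$ is an interior maximum and $\tilde s=W_1+\psi'(\tilde s)$, where $\psi$ is now formed with $\eta$ in place of $\rho$. Each substitution of this equation into itself gains one power of $\eps$ and respects \eqref{sym}. With \eqref{local}, this shows that $\tilde\mu/\sqrt\gamma$ and $\tilde\kappa/\gamma$ are expandable, starting at $r=1$.

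\textbf{[Expectations]} For a standard normal $Z$,
\[
\log Ee^{tZ^2+t'Z}=-\tfrac12\log(1-2t)+\frac{t'^2}{2(1-2t)} .
\]
Hence, with $R=r_1+\dots+r_g$, the only nonzero joint cumulants of the $W_t$ and $U_t$ are
\begin{align*}
\mathrm{cum}(W_{r_1},\dots,W_{r_g})&=(g-1)!\,\eps^{g-2}\lambda_R &&(g\ge2),\\
\mathrm{cum}(W_{r_1},\dots,W_{r_g},U_t,U_{t'})&=g!\,\eps^g\nu_{R+t+t'+1} &&(g\ge0).
\end{align*}
A moment of degree $g$ in the $W_t$ is thus a polynomial in $\eps$, the $\lambda_t$ and the $\nu_t$, in which every power of $\eps$ has the parity of $g$. It follows that $E[\eps^rY_r]$ contains only even powers of $\eps$, none below $\eps^r$. Since $\gamma^{-J/2-J'}S$ is expandable starting at $r=J+J'\ge1$, this gives the stated form of $ES$.

\textbf{[Leading coefficients]} Under $N(W_1,1)$, the covariance of $s$ and $p_1(s)$ is the mean of $p_1'(s)$. Also $\tilde s=W_1+\eps p_1'(W_1)+\bar O(\eps^2)$, with $\eta$ in place of $\rho$. Therefore
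\begin{align*}
\av\kappa/\gamma&=\eps W_1+\eps^2\{\rho-2W_1W_2+(2\lambda_3-\nu_1)(W_1^2+1)\}+\bar O(\eps^3),\\
\tilde\kappa/\gamma&=\eps W_1+\eps^2\{\eta-2W_1W_2+(2\lambda_3-\nu_1)W_1^2\}+\bar O(\eps^3).
\end{align*}
For a monomial of degree two, the leading term is found by putting $\mu=\sqrt\gamma\,\eps sU_0$ and $\kappa=\gamma\eps s$, with $s\sim N(W_1,1)$ and $\tilde s=W_1$. The table now follows from
\[
EW_1=0,\quad EW_1^2=1,\quad EW_1W_2=\lambda_3,\quad EU_0^2=\nu_1,\quad EU_0^2W_1^2=\nu_1+O(\eps^2).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{Lwide}}]
Put $\sigma=(1+\kappa)^{-1/2}\in(0,1]$, $t=\av{1-\sigma}$ and $v=\av{\sigma^2\mu^2}^{1/2}$. We may assume that $v<\infty$. Let $g$ be the left side of the asserted inequality. Since $1-\sigma\ge\kappa/\{2(1+\kappa)\}$, it suffices to show that $g\ge ct-Cv^2$.

Let $F_\pm(x)=\av{\Phi(\sigma x\mp\sigma\mu)}$, so that $F_\pm(x_\pm)=\Phi(z)$. Put $c_0=z\phi(z)$. We have $\Phi(z)-\Phi(\sigma z)\ge c_0(1-\sigma)$, $\phi\le1$ and $|\phi'|\le1$. Hence
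\begin{equation}\label{wide}
\Phi(z)-F_\pm(z)\ge c_0t-v,\qquad 2\Phi(z)-F_+(z)-F_-(z)\ge2c_0t-v^2 .
\end{equation}

Suppose first that $t+v$ is at most a small constant $c_2$. On $[z-1,z+1]$, both $|F_\pm-\Phi|$ and $|F_\pm'-\phi|$ are $O(t+v)$. So $x_\pm-z=O(t+v)$, and
\[
\Phi(x_\pm)-\Phi(z)=(\Phi-F_\pm)(x_\pm)=(\Phi-F_\pm)(z)+O\{(t+v)^2\}.
\]
Adding the two equations and using \eqref{wide} gives $g\ge2c_0t-Ct^2-Cv^2\ge c_0t-Cv^2$.

Suppose next that $v\le c_0t/2$. Since $F_\pm'\le1$, the first inequality in \eqref{wide} gives $x_\pm\ge z+c_0t/2$. As $t\le1$, it follows that $g\ge ct$.

In the remaining case, $t+v>c_2$ and $v>c_0t/2$, so $v$ is bounded below by a positive constant. Since $g\ge-2$ and $t\le1$, the inequality holds when $C$ is large enough.
\end{proof}

\end{document}
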